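\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[mathscr]{eucal}
\usepackage[margin=1.3in]{geometry}

\newcommand{\HH}{\mathscr{H}}
\newcommand{\Id}{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of predefined-time stability for generalized monotone
inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of N.~V.~Tran's theorem on the fixed-time and
predefined-time stability of a rescaled forward--backward system for the
inclusion $0\in F(z)+G(z)$. By the triangle inequality, the norm of the
fixed-point residual drops by at least a fixed amount per unit of distance
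travelled. This one estimate gives existence, uniqueness and stability of the
trajectories, and bounds the settling time by a scalar integral. All three
bounds of the theorem, with their original constants, are elementary estimates
of that integral. No Lyapunov criterion is used. The proof is valid in any
dimension, covers the parameters for which the vector field is discontinuous,
and identifies the optimal gain.
\end{abstract}

\section{Introduction}

Throughout, $\HH\ne\{0\}$ is a real Hilbert space of arbitrary dimension. Given
$F:\HH\to2^{\HH}$ and $G:\HH\to\HH$, we look for a point $z^*$ with
\begin{equation}\label{inc}
0\in F(z^*)+G(z^*).
\end{equation}
Composite minimization and variational inequalities are special cases.

One way to solve \eqref{inc} is to follow a flow that comes to rest at $z^*$.
One may ask that it arrive in finite time \cite{BB}, within a time independent
of the starting point \cite{Pol}, or before a deadline chosen by the user
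\cite{San}. Garg \emph{et al.} \cite{GBGB} obtained fixed-time convergence for
mixed variational inequalities by rescaling the proximal flow, and Zheng
\emph{et al.} \cite{Zheng} obtained predefined-time convergence. For
generalized monotone inclusions, the fixed-time result is due to Tran
\emph{et al.} \cite{THAV}. Our subject is the theorem of Tran
\cite[Theorem~3.5]{Tran}, which establishes both properties for a system with a
three-term scaling.

The proof in \cite{Tran} differentiates $\frac12\|z-z^*\|^2$. Since the system
is scaled by the fixed-point residual, powers of the residual have to be
converted, term by term, into powers of the distance. This is done once to
apply Polyakov's criterion and its refinement for symmetric exponents
\cite{Pol,PPS}, and again to apply a criterion from \cite{Zheng}. Existence and
uniqueness of trajectories come from a further imported result. The proofs for
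related systems in \cite{GBGB,OJ,Khan} likewise combine such a conversion, a
Lyapunov criterion and a separate well-posedness result.

We follow the residual itself, so there is nothing to convert. This idea has
precedents. The decrease of the residual under averaged iterations is
classical; see, e.g., Ishikawa \cite{Ish}. Coogan and Arcak \cite{CA} showed
that the norm of a smooth contracting vector field is a Lyapunov function. The
closest work we know is that of Garg \cite[Theorem~4]{Garg}, who applies
Polyakov's criterion to the squared norm of a $C^1$ field on $\mathbb R^n$ along
a rescaling of its flow, and quotes uniqueness from \cite{GBGB}; see also
\cite[Theorem~3]{AGN}. The forward--backward field need not be differentiable,
so these two results do not cover it. Bounding a settling time by a scalar
integral is also standard; see \cite{Ald} and \cite[Theorem~2]{Garg}.

This note contributes the following.
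\begin{enumerate}
\item We derive the whole of \cite[Theorem~3.5]{Tran}, together with the
well-posedness it needs, from the single inequality \eqref{key}. Beyond
calculus, we use only Minty's theorem, the contraction principle and the
Cauchy--Lipschitz theorem.
\item The same proof applies in infinite dimensions, an extension proposed in
\cite{Tran}. It also applies when the field is discontinuous at $z^*$, a case
that the theorem includes but the well-posedness argument of \cite{Tran} does
not reach.
\item As a by-product, we find the least gain that guarantees the deadline for
all problems with a given contraction constant.
\end{enumerate}

Section~\ref{prel} reduces \eqref{inc} to a contraction and fixes the
terminology. Section~\ref{main} contains the proof. Section~\ref{app} records
the usual special cases, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prel}

\subsection{Preliminary notions on operators}

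For $\eta\in\mathbb R$, an operator $F:\HH\to2^{\HH}$ is \emph{$\eta$-monotone}
if $\langle x-y,u-v\rangle\ge\eta\|x-y\|^2$ whenever $u\in F(x)$ and
$v\in F(y)$. It is \emph{maximal} if it has no proper $\eta$-monotone
extension. We write $J_{\gamma F}=(\Id+\gamma F)^{-1}$. Minty's theorem
\cite{Minty} states that $\Id+\mu A$ is onto whenever $A$ is maximal
$0$-monotone and $\mu>0$. Our standing hypothesis is that of \cite{Tran}.

\begin{itemize}
\item[{\bf(A)}] $F$ is maximal $\eta_F$-monotone, $G$ is $\eta_G$-monotone and
$L$-Lipschitz, and
\[
\gamma>0,\qquad 1+\gamma\eta_F>0,\qquad
2(\eta_F+\eta_G)+\gamma\eta_F^2-\gamma L^2>0 .
\]
\end{itemize}

It is used only through the next lemma. The lemma is known \cite{THAV}, and we
include its standard proof.

\begin{lemma}\label{contr}
Under {\bf(A)}, the operator $B=J_{\gamma F}\circ(\Id-\gamma G)$ is single-valued
on all of $\HH$ and $c$-Lipschitz for some $c\in(0,1)$. Its unique fixed point
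$z^*$ is the unique solution of \eqref{inc}.
\end{lemma}

\begin{proof}
Put $\theta=1+\gamma\eta_F$. The operator $A=F-\eta_F\Id$ is maximal
$0$-monotone, so $\Id+\gamma F=\theta(\Id+\frac\gamma\theta A)$ is onto. It is
also $\theta$-monotone. By the Cauchy--Schwarz inequality, its inverse
$J_{\gamma F}$ is therefore single-valued and $\theta^{-1}$-Lipschitz. Hence
\[
\|B(x)-B(y)\|^2\le\frac{\|x-y-\gamma(G(x)-G(y))\|^2}{\theta^2}
\le\frac{1-2\gamma\eta_G+\gamma^2L^2}{(1+\gamma\eta_F)^2}\,\|x-y\|^2 .
\]
The last condition in {\bf(A)} says exactly that the last fraction is less than
$1$. Thus $B$ has a unique fixed point. Finally, $z=B(z)$ means
$z-\gamma G(z)\in z+\gamma F(z)$, which is \eqref{inc}.
\end{proof}

From now on, $c\in(0,1)$ is any Lipschitz constant of $B$. The \emph{residual}
$\Phi=\Id-B$ is $(1+c)$-Lipschitz and vanishes only at $z^*$.

\subsection{Definitions of stability}

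A \emph{solution} of $\dot z=f(z)$ is a continuous curve such that $f\circ z$ is
locally integrable and $z(t)=z(0)+\int_0^tf(z(u))\,du$. It is a classical $C^1$
solution on every time interval during which it stays in an open set where $f$
is continuous.

\begin{definition}
Suppose that $f(z^*)=0$ and that each $z_0\in\HH$ is the initial value of
exactly one solution on $[0,\infty)$. The \emph{settling time} is
\[
T(z_0)=\inf\{\tau\ge0:\ z(t)=z^*\text{ for all }t\ge\tau\}.
\]
The point $z^*$ is
\begin{enumerate}[(a)]
\item \emph{Lyapunov stable} if $\sup_{t\ge0}\|z(t)-z^*\|\to0$ as $z_0\to z^*$;
\item \emph{fixed-time stable} if, in addition, $T$ is bounded on $\HH$;
\item \emph{predefined-time stable} if, in addition, the parameters of the
system can be set so that $T\le T_p$ for any prescribed $T_p>0$.
\end{enumerate}
\end{definition}

\section{Predefined-time stability analysis}\label{main}

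Assume {\bf(A)}. Fix $K_p,T_p,b_1,b_2,b_3>0$ and exponents $0<p_1<1<p_2$,
$p_3\ge0$. Set
\[
g(s)=b_1s^{p_1}+b_2s^{p_2}+b_3s^{1-p_3}\quad(s>0),
\qquad \lambda=(1-c)\frac{K_p}{T_p}.
\]
In this notation the system of \cite{Tran} reads
\begin{equation}\label{sys}
\dot z=-\frac{K_p}{T_p}\,\omega(z)\Phi(z),\qquad
\omega(z)=\frac{g(\|\Phi(z)\|)}{\|\Phi(z)\|}\ \ (z\ne z^*),
\qquad\omega(z^*)=0 .
\end{equation}
Its only equilibrium is $z^*$, and its right-hand side is locally Lipschitz on
$\HH\setminus\{z^*\}$.

\begin{remark}
For $p_3<1$ the right-hand side is continuous on $\HH$, so all solutions are
classical. For $p_3\ge1$ it is discontinuous at $z^*$, contrary to
\cite[Proposition~3.4]{Tran}, because $g(s)\not\to0$ as $s\downarrow0$. This is
why solutions are taken in the integral sense. The argument below is the same
in both cases.
\end{remark}

\begin{lemma}\label{decay}
Let $z$ solve \eqref{sys} and put $\rho(t)=\|\Phi(z(t))\|$. On any interval
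where $z\ne z^*$, the function $\rho$ is locally Lipschitz and
\begin{equation}\label{key}
-\dot\rho\ \ge\ (1-c)\|\dot z\|\ =\ \lambda g(\rho)
\qquad\text{almost everywhere.}
\end{equation}
\end{lemma}

\begin{proof}
If $y=x-h\Phi(x)$ with $0\le h\le1$, then $\Phi(y)=(1-h)\Phi(x)+B(x)-B(y)$.
Since $h\|\Phi(x)\|=\|y-x\|$, the triangle inequality gives
\[
\|\Phi(y)\|\le\|\Phi(x)\|-(1-c)\|y-x\| .
\]
For small $\varepsilon>0$ this applies to $x=z(t)$ and
$y=z(t)+\varepsilon\dot z(t)=z(t+\varepsilon)+o(\varepsilon)$. As $\Phi$ is
Lipschitz, we obtain
\[
\rho(t+\varepsilon)\le\rho(t)-(1-c)\,\varepsilon\|\dot z(t)\|+o(\varepsilon).
\]
The curve $z$ is $C^1$, so $\rho$ is locally Lipschitz and hence differentiable
almost everywhere. The inequality in \eqref{key} follows. The equality comes
from taking norms in \eqref{sys}.
\end{proof}

\begin{proposition}\label{flow}
For every $z_0\in\HH$, system \eqref{sys} has exactly one solution on
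$[0,\infty)$ with $z(0)=z_0$. The point $z^*$ is Lyapunov stable, and
\begin{equation}\label{time}
\lambda\,T(z_0)\le\int_0^{\|\Phi(z_0)\|}\frac{ds}{g(s)} .
\end{equation}
\end{proposition}

\begin{proof}
No solution can leave $z^*$, because $\rho$ is continuous and, by \eqref{key},
nonincreasing on every interval where it is positive. This settles the case
$z_0=z^*$.

For $z_0\ne z^*$, the Cauchy--Lipschitz theorem gives a unique maximal solution
in the open set $\HH\setminus\{z^*\}$, defined on some interval $[0,\tau)$.
Integrate \eqref{key}, first after dividing by $g(\rho)$ and then as it stands.
Letting the upper endpoint tend to $\tau$, we get
\[
\lambda\tau\le\int_0^{\rho(0)}\frac{ds}{g(s)},
\qquad
\int_0^\tau\|\dot z\|\,dt\le\frac{\rho(0)}{1-c}
\le\frac{1+c}{1-c}\,\|z_0-z^*\| .
\]
The first bound is finite, since $g(s)\ge b_1s^{p_1}$. By the second, the curve
has finite length, so it has a limit as $t\uparrow\tau$. This limit is $z^*$,
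for otherwise the solution could be continued in $\HH\setminus\{z^*\}$. As
$\dot z$ is integrable, setting $z(t)=z^*$ for $t\ge\tau$ gives a solution on
$[0,\infty)$. It is the only one, since no solution leaves $z^*$. Thus
$T(z_0)=\tau$, which proves \eqref{time}. Finally, $\|z(t)-z^*\|$ never exceeds
the length of the curve, so the second bound gives Lyapunov stability.
\end{proof}

We can now prove the main theorem. The constants $M_1$, $M_2$ and $K_p$ below
are exactly those obtained in \cite{Tran}.

\begin{theorem}[{cf.\ \cite[Theorem~3.5]{Tran}}]\label{thm}
Under {\bf(A)}, the solution $z^*$ of \eqref{inc} is a fixed-time stable
equilibrium of \eqref{sys} for all $p_1\in(0,1)$, $p_2>1$ and $p_3\ge0$. Put
$r_i=(1+p_i)/2$, so that $\frac12<r_1<1<r_2$, and
\[
M_1=2^{r_1}\frac{K_p}{T_p}\,\frac{b_1(1-c)}{(1+c)^{1-p_1}},\qquad
M_2=2^{r_2}\frac{K_p}{T_p}\,b_2(1-c)^{p_2}.
\]
Then the following hold for every $z_0\in\HH$.
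\begin{enumerate}[(a)]
\item $\displaystyle T(z_0)\le\frac1{M_1(1-r_1)}+\frac1{M_2(r_2-1)}$.
\item If $r_1=1-\frac1{2\zeta}$ and $r_2=1+\frac1{2\zeta}$ with $\zeta>1$, then
\[
T(z_0)\le\frac{\pi\zeta}{2\lambda\sqrt{b_1b_2}}
\le\frac{\pi\zeta}{\sqrt{M_1M_2}} .
\]
\item If $p_3=0$ and
\begin{equation}\label{gain}
\begin{split}
K_p={}&\frac1{b_3(1-c)(1-p_1)}
\ln\Bigl(1+\frac{b_3}{b_1}\,2^{\frac{1-p_1}2}(1+c)^{1-p_1}\Bigr)\\
&+\frac1{b_3(1-c)(p_2-1)}
\ln\Bigl(1+\frac{b_3}{b_2}\,2^{\frac{1-p_2}2}(1-c)^{1-p_2}\Bigr),
\end{split}
\end{equation}
then $T(z_0)\le T_p$. Thus $z^*$ is predefined-time stable.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{flow}, only the bounds (a)--(c) remain to be proved. Let
$s_1=\sqrt2(1+c)$ and $s_2=\sqrt2(1-c)$, so that
$M_i=2\lambda b_is_i^{p_i-1}$. Since $s_2<s_1$, estimate \eqref{time} gives
\begin{equation}\label{split}
\lambda T(z_0)\le\int_0^\infty\frac{ds}{g(s)}\le I_1+I_2,\qquad
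I_1=\int_0^{s_1}\frac{ds}{g(s)},\quad I_2=\int_{s_2}^\infty\frac{ds}{g(s)} .
\end{equation}

(a) From $g(s)\ge b_is^{p_i}$ we get
\[
I_i\le\frac{s_i^{1-p_i}}{b_i|1-p_i|}=\frac{\lambda}{M_i|1-r_i|},\qquad i=1,2.
\]

(b) Here $g(s)\ge b_1s^{1-1/\zeta}+b_2s^{1+1/\zeta}$, and the substitution
$v=s^{1/\zeta}$ yields
\[
\int_0^\infty\frac{ds}{g(s)}\le\int_0^\infty\frac{\zeta\,dv}{b_1+b_2v^2}
=\frac{\pi\zeta}{2\sqrt{b_1b_2}} .
\]
Moreover, $M_1M_2=4\lambda^2b_1b_2(s_2/s_1)^{1/\zeta}\le4\lambda^2b_1b_2$.

(c) Here $g(s)\ge b_is^{p_i}+b_3s$, and the substitution $v=s^{1-p_i}$ yields
\[
I_i\le\frac1{|1-p_i|}\int_0^{s_i^{1-p_i}}\frac{dv}{b_i+b_3v}
=\frac1{b_3|1-p_i|}\ln\Bigl(1+\frac{b_3}{b_i}s_i^{1-p_i}\Bigr),\qquad i=1,2.
\]
By \eqref{gain}, these two bounds add up to $(1-c)K_p=\lambda T_p$.
\end{proof}

\begin{remark}
The statement in \cite{Tran} writes bound (b) as $\pi\zeta/\sqrt{b_1b_2}$, with
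$b_1,b_2$ standing for unspecified positive constants. Its proof supplies
$M_1,M_2$, as written in \cite[Proposition~5.1]{Tran}. If $b_1,b_2$ are instead
read as the coefficients of $g$, the bound follows from (b) when
$\lambda\ge\frac12$. In that reading it cannot hold for all gains, because the
settling time is proportional to $T_p/K_p$.
\end{remark}

\begin{remark}[The optimal gain]\label{opt}
The points $s_1,s_2$ serve only to reproduce the constants of \cite{Tran}. For
every $p_3\ge0$, estimate \eqref{time} already gives $T\le T_p$ as soon as
\[
K_p\ge K^*:=\frac1{1-c}\int_0^\infty\frac{ds}{g(s)} .
\]
For $p_3=0$, the number $K^*$ is strictly smaller than \eqref{gain}, since
\eqref{split} counts $[s_2,s_1]$ twice. No gain below $K^*$ works for all
problems with contraction constant $c$. Indeed, $F=0$, $G=\Id$ and $\gamma=1-c$
satisfy {\bf(A)} and give $B=c\,\Id$. The motion is then radial and
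$\rho=(1-c)\|z\|$, so \eqref{key} and \eqref{time} are equalities. Hence
$\sup_{z_0}T(z_0)=T_pK^*/K_p$.
\end{remark}

\section{Applications}\label{app}

Let $\phi:\HH\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower
semicontinuous. Let $G$ be $L$-Lipschitz and $\eta$-monotone with $\eta>0$, and
let $0<\gamma<2\eta/L^2$. Then {\bf(A)} holds with $F=\partial\phi$ and
$\eta_F=0$, and
\[
\Phi(z)=z-\mathrm{prox}_{\gamma\phi}(z-\gamma G(z)).
\]
Theorem~\ref{thm} and Remark~\ref{opt} therefore apply, in any dimension, to
the mixed variational inequality
\[
\langle G(z^*),z-z^*\rangle+\phi(z)-\phi(z^*)\ge0\qquad\text{for all }z\in\HH .
\]
The choice $G=\nabla h$ gives the minimization of $h+\phi$. Taking for $\phi$
the indicator of a nonempty closed convex set gives the classical variational
inequality. These are the three classes considered in \cite[Section~5]{Tran}.

\section{Conclusion}\label{concl}

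Inequality \eqref{key} bounds both the length and the duration of a trajectory
of \eqref{sys}. Well-posedness, stability and all the settling-time estimates
follow from these two bounds. The inner product enters only in
Lemma~\ref{contr}, so Proposition~\ref{flow} and Theorem~\ref{thm} hold, with
the same proofs, for the fixed point of any contraction $B$ of a Banach space.
The argument does use that $B$ contracts arbitrary pairs of points, as {\bf(A)}
guarantees. It does not address settings outside {\bf(A)} in which only
$\|B(z)-z^*\|\le c\|z-z^*\|$ is known.

\end{document}
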